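# The speed limit of locally scheduled load-side frequency control under congestion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The virtual-flow controller of Mallada, Zhao and Low steers a power network to the optimal dispatch within thermal limits, using only communication between neighbors. We ask how much faster another design could be, for linearized networks with bounded degree, unit parameters and quadratic costs. We allow controllers of any order, designed with full knowledge of the network. We require a small-signal model that couples only neighbors, has bandwidth $v$, and is *locally scheduled*: its coefficients at a bus depend only on nearby operating conditions.

Suppose the algebraic connectivity is at least $\mu$ and the congested lines form trees of at most $s\ge2$ buses. For $\mu$ below and $v$ above absolute constants, we prove that the best worst-case recovery time, measured by the integrated squared dispatch error, is $\Theta(s/(v\mu))$. The virtual-flow controller attains it with suitable gains. Without thermal limits $O(1/(v\sqrt\mu))$ is achievable, so congestion rules out square-root acceleration in this class, even when no two congested lines touch. If arbitrary fixed centralized linear operations are allowed, $\Theta(s/\sqrt\mu)$ of them are necessary and sufficient for a locally scheduled iteration that communicates only through them.

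## I. Introduction

Controllable loads can correct a power imbalance, and a distributed controller can divide this effort among them at least cost [2], [3]. Mallada, Zhao and Low [1] showed how to respect thermal limits as well. Each bus keeps a virtual phase, and the limits are imposed on the resulting virtual flows. Their closed loop converges for every topology and all positive gains, and related designs followed [4]–[6].

The analysis in [1] gives no rate, and the exponential rate in [5] is proved without the inequality constraints. There is reason to suspect that virtual flows are slow. The virtual phases apply the network Laplacian twice, and even with balanced gains the Lyapunov function of [1] only certifies a time proportional to $1/\mu$, where $\mu$ is the algebraic connectivity. Accelerated methods for consensus and resource allocation need only $1/\sqrt\mu$ [8], [9]. The difference matters because the Laplacians of transmission networks are badly conditioned [7].

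The lower bounds that we know fall into three groups, and none decides whether this loss is necessary. The first relies on *distance*: information has to cross the network [8]. This gives $\Omega(1/\sqrt\mu)$ and cannot exceed the diameter. The second restricts *memory*. Olshevsky and Tsitsiklis [10] linearize a smooth averaging rule and obtain a quadratic bound, but for rules that keep one number per node. The third restricts the *operations* on the constraints. Yarmoshik et al. [11] prove tight bounds for affine coupled constraints (see also [12]), for span-based methods and specially chosen constraint matrices. In a power network the constraints are fixed by the graph, and a designer may precondition them at will.

*Contributions of this work:* We work with the linearized model of [1], with bounded degree, unit parameters and quadratic costs. We study differentiable closed loops of bandwidth $v$ that couple only neighbors, and whose coefficients at each bus depend on the operating point only within distance $1/(32\sqrt\mu)$. State dimensions and message sizes are unrestricted, and every bus may run its own law, computed from the entire network model.

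For every small $\mu$ and every $s\ge2$ we construct one network on which all such controllers need time $\Omega(s/(v\mu))$, with congested lines forming trees of at most $s$ buses (Theorem 9). The network has diameter $O(\mu^{-1/2}+\log s)$. Until a time of order $s/(v\mu)$, no controller in the class does appreciably better in the worst case than a rule that never communicates. The controller of [1] matches the bound in both $s$ and $\mu$ once $v$ exceeds an absolute constant (Theorem 3). We also treat sampled controllers with centralized linear steps (Theorem 11), and smooth anonymous controllers that need not be locally scheduled (Theorem 13).

Two ideas come from quantum query complexity. One is the polynomial method [13]. The other is the encoding of parity by two paths that may cross [14], [15]. What is new is their realization by congestion in a fixed network. We make the optimal response depend on the parity of about $s/\sqrt\mu$ local congestion patterns, placed about $1/\sqrt\mu$ hops apart. The upper bound uses the Lyapunov function of [1], and only the tuning and the estimates are ours.

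## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $L^\dagger$ for the pseudo-inverse of $L$. The projection $[a]^+_u$ acts entrywise. It equals $a_i$ if $a_i>0$ or $u_i>0$, and $0$ otherwise. Constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

### A. Network Model

A *network* is a connected graph $G(\mathcal N,\mathcal E)$ of maximum degree at most 6, with a thermal limit $\overline P_e>0$ on each line. Its incidence matrix is $C$ and its Laplacian is $L=CC^T$, so $\|L\|\le12$. The algebraic connectivity $\mu(G)$ is the second smallest eigenvalue of $L$.

We take the model of [1] with one control area and with all susceptances, inertias and dampings equal to one:

$$\dot\omega=p-d-\omega-CP,\qquad \dot P=C^T\omega. \tag{1}$$

Here $p$ is the uncontrolled injection, $d$ the controllable load, $\omega$ the frequency deviation and $P$ the vector of line flows.

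### B. Operational Constraints

The desired steady state solves the optimal load control problem.

**Problem 1 (OLC).**

$$\min_{d,\theta}\ \tfrac12\|d\|^2\quad\text{subject to}\quad p-d=L\theta,\quad |C^T\theta|\le\overline P .$$

The problem is always feasible. It has a unique optimal load $d^*(p)$, with phases $\theta^*=L^\dagger(p-d^*)$ and flows $P^*=C^T\theta^*$. By the KKT conditions, a feasible point with flows $P$ is optimal if and only if there is a vector $r$ of congestion prices such that

$$Ld=Cr,\qquad r_eP_e\ge0,\qquad r_e=0\ \text{ if }|P_e|<\overline P_e. \tag{2}$$

Let $\mathcal A(p)$ be the set of *congested* lines, those with $|P_e^*|=\overline P_e$. An *$s$-forest* is an acyclic set of lines whose components have at most $s$ buses. In a 2-forest no two lines share a bus.

If $\mathcal A(p)$ is acyclic, the price vector $r^*$ is unique, and we call $(p,d^*,\theta^*,P^*,r^*)$ the *operating point*. We call $p$ *regular* if in addition $r^*_e\neq0$ on $\mathcal A(p)$. All lemmas are proved in the Appendix.

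**Lemma 1 (Sensitivity).** *Let $p$ be regular, and let $\Pi$ be the orthogonal projector onto*

$$V=\{L\theta:\ \theta_i=\theta_j\text{ for all }ij\in\mathcal A(p)\}.$$

*For all small enough $w$, we have $\mathcal A(p+w)=\mathcal A(p)$ and $d^*(p+w)=d^*(p)+(I-\Pi)w$.*

## III. Locally Scheduled Control

### A. Controllers and Recovery Time

A controller together with (1) forms a closed loop with state $z=(z_i)_{i\in\mathcal N}$. Each $z_i$ has arbitrary finite dimension, and each line variable is stored at an end of its line. For every $p$ with $\mathcal A(p)$ acyclic, the closed loop has a designated equilibrium at which $d=d^*(p)$. Let $d(t;p,w)$ be the load when the system starts there and the injection steps to $p+w$.

We call the step *$s$-admissible* if $w\ne0$ and $\mathcal A(p)\cup\mathcal A(p+w)$ is an $s$-forest. The *recovery time* is

$$J_s=\sup_{s\text{-admissible steps}}\ \frac1{\|w\|^2}\int_0^\infty\|d(t;p,w)-d^*(p+w)\|^2\,dt .$$

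The following assumptions are required only at regular $p$.

**Assumption 1 (Distributed small-signal model).** For every $w$ and $t$, we have $d(t;p,\alpha w)=d^*(p)+\alpha Y(t)w+o(\alpha)$ as $\alpha\downarrow0$, where

$$\dot\xi=A\xi+Fw,\qquad \xi(0)=0,\qquad Y(t)w=H\xi(t)+Qw. \tag{3}$$

The matrices $F,H,Q$ are block diagonal, and $A_{ij}=0$ unless $i$ and $j$ are equal or adjacent.

**Assumption 2 (Local scheduling with radius $\ell$).** The $i$th block row of $(A,F,H,Q)$ is a function of the operating point on the buses within distance $\ell$ of $i$ and on the lines incident to them. This function is arbitrary, and may depend on $i$ and on the whole network.

**Assumption 3 (Bandwidth $v$).** $\|HA^jF\|\le v^{j+1}$ for all $j\ge0$.

**Remark 2.** Assumption 3 fixes the time scale. It holds if $\|A\|\le v$ and $\|H\|\|F\|\le v$ in some coordinates. Assumption 2 holds with $\ell=0$ for linear dynamics combined with switches that record whether an incident line is congested, and in which direction. This is the form of the controller of [1] for any gains, and adding filters, momentum or auxiliary variables preserves it. The assumption excludes a controller that collects the congestion pattern of the whole network and redesigns itself accordingly.

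### B. Virtual-Flow Control

Multiplying all costs by $\kappa>0$ does not change the solution of OLC. For the scaled costs, the controller of [1] is

$$\begin{aligned}
\dot\lambda&=\zeta^\lambda(p-d-L\phi), & \dot\rho^\pm&=\zeta^\rho\,[\pm C^T\phi-\overline P]^+_{\rho^\pm},\\
\dot\phi&=\chi\,\big(L\lambda-C(\rho^+-\rho^-)\big), & d&=(\lambda+\omega)/\kappa .
\end{aligned}\tag{4}$$

Solutions are understood in the Carathéodory sense [16]. The designated equilibrium is $\omega=0$, $P=P^*$, $\phi=\theta^*$, $\lambda=\kappa d^*$ and $\rho^\pm=\kappa\max(\pm r^*,0)$.

**Theorem 3 (Recovery time of virtual flows).** *Let $0<\mu\le1$, $s\ge2$, $v\ge22$ and $g=v/22$. Choose*

$$\kappa=g,\qquad \zeta^\lambda=g^2\mu,\qquad \zeta^\rho=g^2\mu s,\qquad \chi=1/(\mu s).$$

*On every network with $\mu(G)\ge\mu$, the system (1), (4) satisfies Assumptions 1–3 with $\ell=0$, and*

$$J_s\le\frac{73\,s}{g\mu}=O\Big(\frac{s}{v\mu}\Big).$$

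*Proof.* We first verify the assumptions. Near the equilibrium of a regular $p$, the positive entries of $\rho$ evolve without projection and the others remain zero. The system is therefore linear there, and each block row depends only on the status of the incident lines.

Use the coordinates $(\omega,P,\lambda/\sqrt{\zeta^\lambda},\phi/\sqrt\chi,\rho/\sqrt{\zeta^\rho})$. Then $Q=0$, $H=F^T/\kappa$, and $\|H\|\|F\|=(1+\zeta^\lambda)/\kappa\le2g$. The matrix $A$ is the sum of $-FH$, the unit damping of $\omega$, and three skew-symmetric couplings. These couple $\omega$ with $P$, $\lambda$ with $\phi$, and $\rho$ with $\phi$, and have norms at most $\sqrt{12}$, $12g$ and $\sqrt{12}\,g$. Hence $\|A\|\le22g=v$.

Now take an $s$-admissible step of any size. Let a tilde denote deviation from the new equilibrium, and let

$$U=\tfrac12\Big(\|\omega\|^2+\|\tilde P\|^2+\|\tilde\lambda\|^2/\zeta^\lambda+\|\tilde\phi\|^2/\chi+\|\tilde\rho\|^2/\zeta^\rho\Big).$$

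The definition of the projection and complementary slackness give

$$(\tilde\rho^\pm)^T[\pm C^T\phi-\overline P]^+_{\rho^\pm}\le(\tilde\rho^\pm)^T(\pm C^T\phi-\overline P)\le\pm(\tilde\rho^\pm)^TC^T\tilde\phi .$$

The coupling terms then cancel, as in [1], and $\dot U\le-\kappa\|\tilde d\|^2-\|\omega\|^2$. Thus $\int_0^\infty\|\tilde d\|^2dt\le U(0)/g$.

Let $\delta$ denote the difference between the two operating points. The vector $p-d^*(p)$ is the projection of $p$ onto a closed convex set. Hence $\|\delta d\|\le\|w\|$ and $\|L\delta\theta\|\le\|w\|$, which gives $\|\delta P\|^2\le\|w\|^2/\mu$ and $\|\delta\theta\|\le\|w\|/\mu$.

The vector $\delta r$ is supported on an $s$-forest. On each tree, $\delta r_e$ is, up to sign, the sum of $C\delta r$ over one side of $e$. By Cauchy–Schwarz and (2),

$$\|\delta r\|\le s\|C\delta r\|=s\|L\delta d\|\le12s\|w\|. \tag{5}$$

Therefore $2U(0)\le(1+1+s+144s)\|w\|^2/\mu\le146s\|w\|^2/\mu$. ∎

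**Remark 4 (No thermal limits).** If the lines have no limits, one can follow [3] and use virtual flows without phases. Delete $\rho$, replace $L\phi$ by $C\psi$ with $\dot\psi=C^T\lambda$, and take $\psi=P^*$ at equilibrium. With $\zeta^\lambda=g^2$ and $\kappa=g/\sqrt\mu$, the same calculation gives bandwidth at most $10g$ and $2U(0)\le3\|w\|^2/\mu$. The recovery time is then at most $3/(2g\sqrt\mu)=O(1/(v\sqrt\mu))$.

## IV. Congestion and Recovery Time

In this section we show that Theorem 3 cannot be improved by more than a constant factor within the class. By Lemma 1, the phases at the two ends of a congested line move together. We use congested lines to build two long tracks that are almost rigid in this sense. The optimal response will reveal whether the tracks cross an even or an odd number of times.

### A. The Network

We use one standard fact [17]. There is an absolute $\gamma>0$ such that, for every even $n\ge4$, some 3-regular graph on $n$ vertices has algebraic connectivity at least $\gamma$. Such a graph has diameter $O(\log n)$.

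Given $s\ge2$, put $h=\max\{2,\lfloor s/3\rfloor\}$, so that $s/4\le h\le s$. Let $N\ge\max\{12,1/\gamma\}$ be even, let $m\ge3$ be odd, let $k\ge\max\{m,h\}$, and put $K=2k+m$. A *corridor* is a path of $N$ edges with its own interior vertices.

The *skeleton* $G_0$ has *junctions* $(x,+)$ and $(x,-)$ for $x=0,\dots,K$, joined as follows.

- *Stage* $x$, for $1\le x\le K$, has a corridor from $(x-1,\sigma)$ to $(x,\sigma)$ for each sign $\sigma$.
- The $m$ stages with $k<x\le k+m$ are *switches*. A switch also has a corridor from $(x-1,\sigma)$ to $(x,-\sigma)$ for each $\sigma$.
- *Spur* $x$, for $0\le x\le K$, is a corridor from $(x,+)$ to $(x,-)$. Its midpoint is the *hub* $o_x$.
- The $K+1$ hubs are joined by a 3-regular graph of algebraic connectivity at least $\gamma$.

The network $G$ consists of two copies of $G_0$, called layers 0 and 1, with a line (a *rung*) between the two copies of each vertex. Its degree is at most 6.

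The $a$th edge of any corridor of stage $x$ has *position* $(x-1)N+a$. Some lines over the stages are designated as *gaps*.

- If $s\le5$, the gaps are the lines of even position, in both layers.
- If $s\ge6$, the gaps are the lines of position $jh$ in layer $j\bmod2$, for $1\le j<\lfloor(KN+1)/h\rfloor$.

Gaps have thermal limit 2. All other lines have limit 1.

**Lemma 5 (Geometry).** *The network has at most $10N(K+1)$ buses, diameter $O(N+\log K)$, and $\mu(G)\ge1/(15N^2)$. Stages $x$ and $x'$ with $|x-x'|\ge2$ are at distance at least $N$.*

### B. Congestion Patterns

Choose a bit $b_x\in\{\pm1\}$ for each switch, and set $b_x=1$ at the other stages. Let $\sigma_x=b_1\cdots b_x$, with $\sigma_0=1$, and let $\operatorname{par}(b)=\sigma_K$.

The *tracks* $\mathcal T_b^+$ and $\mathcal T_b^-$ are the disjoint paths in $G_0$ that follow stage corridors through the junctions $(x,\sigma_x)$ and $(x,-\sigma_x)$, respectively. We number the vertices of either track $t_0,\dots,t_{KN}$. Let $\mathcal A_b$ consist of the lines over the track edges that are not gaps.

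For $s\le5$, the set $\mathcal A_b$ is a 2-forest. For $s\ge6$, the gap positions divide each track into *blocks* of $h$ vertices, except that the last has between $h$ and $2h-1$. A component of $\mathcal A_b$ is a path over at most two consecutive blocks, so it has fewer than $3h\le s$ buses. In both cases $\mathcal A_b$ is an $s$-forest.

**Lemma 6 (Operating points).** *There are regular injections $p^b$ with $\mathcal A(p^b)=\mathcal A_b$ and the following property. The operating points of $p^b$ and $p^{b'}$ agree on every bus and line outside the switches $x$ with $b_x\ne b'_x$.*

Let $V_b$ and $\Pi_b$ be given by Lemma 1 at $p^b$. For a vector $\theta$ on $G$, let $\bar\theta$ be its average over the two layers, which is a vector on $G_0$. The next lemma says that bending a track requires large injections.

**Lemma 7 (Stiffness of the tracks).** *Suppose $\theta_i=\theta_j$ for all $ij\in\mathcal A_b$, and let $q=L\theta$. Let $f$ list the differences $\bar\theta(t_{a-1})-\bar\theta(t_a)$ along both tracks. Then*

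$$\|f\|\le\|q\|,\qquad \|f\|_1\le\frac{2\sqrt{KN}}{h}\,\|q\| .$$

The disturbance does not depend on $b$. It is placed on the first $k$ and the last $k$ spurs, indexed by $\mathcal X=\{0,\dots,k-1\}\cup\{K-k+1,\dots,K\}$. Number the vertices of spur $x\in\mathcal X$ as $0,\dots,N$, starting from $(x,+)$. For $1\le a\le N-1$, let $w=1-2a/N$ at both buses over vertex $a$. Let $w=0$ elsewhere. Since $N\ge12$,

$$\|w\|^2=4k\,\frac{(N-1)(N-2)}{3N}\ge kN. \tag{6}$$

**Lemma 8 (The optimal response detects parity).**

$$\begin{aligned}
\|\Pi_bw\|^2&\ge\Big(1-\frac{2m}k\Big)\|w\|^2 &&\text{if }\operatorname{par}(b)=1,\\
\|\Pi_bw\|&\le\Big(\frac{14k}{hN}+\frac9{\sqrt N}\Big)\|w\| &&\text{if }\operatorname{par}(b)=-1 .
\end{aligned}$$

Suppose $N$ is large and $m\ll k\ll hN$. For even parity the network then carries almost all of the disturbance and the loads barely move. For odd parity the loads must absorb almost all of it.

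### C. The Lower Bound

**Theorem 9 (Speed limit under congestion).** *There is an absolute constant $c>0$ with the following property. For every $\varepsilon\in(0,1/2)$ there is $\mu_0>0$ such that, for all $0<\mu\le\mu_0$ and all integers $s\ge2$, there exist*

- *a network with $\mu(G)\ge\mu$, limits in $\{1,2\}$, $O(s/\mu)$ buses and diameter $O(\mu^{-1/2}+\log s)$,*
- *a unit vector $w$, and a finite family of regular injections $p^b$ whose congested sets are $s$-forests,*

*for which every controller satisfying Assumptions 1–3 with $\ell\le1/(32\sqrt\mu)$ obeys*

$$\mathbb E_b\,\big\|Y_b(t)w-(I-\Pi_b)w\big\|\ge\frac12-\varepsilon\qquad\text{for all }0\le t\le\frac{c\,\varepsilon^2s}{v\mu}. \tag{7}$$

*Here $b$ is uniformly distributed and $Y_b$ is the response (3) at $p^b$. On the network for $\varepsilon=1/4$, every such controller has $J_s\ge cs/(256\,v\mu)$.*

*Proof.* The argument has three steps.

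**Step 1:** We choose the parameters so that the optimal response is strongly correlated with $\operatorname{par}(b)$.

**Step 2:** We show that the closed-loop response is almost uncorrelated with $\operatorname{par}(b)$ until a signal could have visited all the switches in succession.

**Step 3:** We compare the two responses.

**Proof of step 1:** Let $N$ be the largest even integer with $15N^2\le1/\mu$. Let $k=\lfloor\varepsilon hN/28\rfloor$, let $m$ be the largest odd integer not exceeding $\varepsilon k/4$, and put $\Lambda=(m-1)N/4$.

Since $h\ge\max\{2,s/4\}$, we can choose $\mu_0$, depending only on $\varepsilon$, so that the requirements of Section IV-A hold together with

$$N\ge\frac1{8\sqrt\mu},\qquad \frac9{\sqrt N}\le\frac\varepsilon2,\qquad m-1\ge\frac{\varepsilon^2hN}{125}\ge\frac{\varepsilon^2s}{4000\sqrt\mu},\qquad 2^{-\Lambda}\le\frac\varepsilon2. \tag{8}$$

Lemmas 5 and 6 give the stated properties of the network and of the $p^b$. Rescale $w$ to unit length. By Lemma 8, $w^T\Pi_bw\ge1-\varepsilon/2$ for even parity, and $w^T\Pi_bw\le\varepsilon^2\le\varepsilon/2$ for odd parity. Hence

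$$\mathbb E_b\big[\operatorname{par}(b)\,w^T\Pi_bw\big]\ge\frac{1-\varepsilon}2. \tag{9}$$

**Proof of step 2:** Let $Z_x$ be the set of buses within distance $\ell$ of switch $x$. By Assumption 2 and Lemma 6, changing $b_x$ alone does not change any block row $i\notin Z_x$ of (3).

By (8), $\ell\le N/4$. Lemma 5 then shows that the $(m+1)/2$ sets

$$Z_{k+1},\ Z_{k+3},\ \dots,\ Z_{k+m} \tag{10}$$

are pairwise at distance at least $N/2$. A walk that meets all of them has at least $\Lambda$ steps.

Each entry of $H_bA_b^jF_b$ is a sum over walks of $j$ steps, which may pause at a bus. Each term is a product of blocks from the rows of the buses visited. If $j<\Lambda$, the walk misses some $Z_x$. The term is then independent of $b_x$, while $\operatorname{par}(b)$ changes sign with $b_x$. The same applies to each entry of $Q_b$. Therefore

$$\mathbb E_b[\operatorname{par}(b)\,Q_b]=0,\qquad \mathbb E_b[\operatorname{par}(b)\,H_bA_b^jF_b]=0\quad\text{for }j<\Lambda .$$

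We have $Y_b(t)=Q_b+\sum_{j\ge0}H_bA_b^jF_b\,t^{j+1}/(j+1)!$. For $vt\le\Lambda/6$, Assumption 3 and the bound $n!\ge(n/e)^n$ give

$$\big\|\mathbb E_b[\operatorname{par}(b)\,Y_b(t)]\big\|\le\sum_{n>\Lambda}\frac{(vt)^n}{n!}\le\sum_{n>\Lambda}2^{-n}\le\frac\varepsilon2. \tag{11}$$

By (8), $\Lambda/6\ge c\varepsilon^2s/\mu$ with $c=10^{-6}$.

**Proof of step 3:** Let $e_b(t)=Y_b(t)w-(I-\Pi_b)w$. Since $\mathbb E_b\operatorname{par}(b)=0$, inequalities (9) and (11) imply

$$\mathbb E_b\|e_b(t)\|\ge\mathbb E_b\big[\operatorname{par}(b)\,w^Te_b(t)\big]\ge\frac12-\varepsilon ,$$

which is (7).

Now take $\varepsilon=1/4$ and $t_1=cs/(16v\mu)$. By Jensen's inequality, some $b$ has $\int_0^{t_1}\|e_b\|^2dt\ge t_1/16$. By Lemma 1, the step from $p^b$ to $p^b+\alpha w$ is $s$-admissible for small $\alpha>0$. Its dispatch error divided by $\alpha$ tends to $e_b(t)$ for each $t$. Fatou's lemma gives $J_s\ge t_1/16$. ∎

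Theorems 3 and 9 together show that the best worst-case recovery time in the class is $\Theta(s/(v\mu))$, for small $\mu$ and $v\ge22$.

**Remark 10.** The constant $1/2$ in (7) is the error of a trivial rule. If every bus absorbs half of its own disturbance, the error is $\|(\Pi-\frac12I)w\|=\frac12\|w\|$ for every orthogonal projector $\Pi$. On the time interval in (7), communication improves on this rule by at most $\varepsilon$.

## V. Framework Extensions

We first remove the bandwidth assumption by counting steps, and allow centralized linear operations. We then replace local scheduling by a symmetry condition.

### A. Sampled Controllers and Centralized Steps

Consider an iteration whose small-signal model at regular $p$ is

$$\xi^n=A^n\xi^{n-1}+F^nw,\qquad \xi^0=0,$$

with final output $Yw=H\xi^{\rm final}+Qw$. Superscripts index the steps. The matrices $H$ and $Q$ are block diagonal and obey Assumption 2. The steps follow a fixed schedule and are of three kinds.

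- In an *on-site* step, $A^n$ and $F^n$ are block diagonal and obey Assumption 2.
- A *neighbor* step is the same, except that $A^n$ may also couple adjacent buses.
- In a *global* step, $A^n$ and $F^n$ are arbitrary matrices that do not depend on the operating point.

No norm is restricted. A global step may apply any fixed preconditioner or solve a power flow exactly. It may also let the physical network (1) settle and then measure all flows.

**Theorem 11 (Centralized linear steps).**

*(a) Take the network, the injections and the radius bound of Theorem 9. Any iteration with $T$ neighbor steps, $R$ global steps and any number of on-site steps has $\mathbb E_b\|Y_bw-(I-\Pi_b)w\|\ge\frac12-\varepsilon$ whenever*

$$T\sqrt\mu+R\le c\,\varepsilon^2s/\sqrt\mu .$$

*(b) On every network with $\mu(G)\ge\mu$ and for every $\eta\in(0,1)$, there is an iteration with $\ell=0$, $T=0$ and $R=O(s/(\eta\sqrt\mu))$ that reaches error $\eta\|w\|$ after every $s$-admissible step.*

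*Proof.* For (a), expand each entry of $Y_b$ as a sum over sequences of buses. Cutting a sequence at its global steps leaves at most $R+1$ walks of total length at most $T$. Every factor that depends on $b$ comes from the block row of a bus on these walks.

A walk of length $l$ meets at most $1+2l/N$ of the sets (10). By (8), the whole sequence meets at most

$$R+1+2T/N\le1+16(R+T\sqrt\mu)<(m+1)/2$$

of them. Every term is therefore independent of some bit, and $\mathbb E_b[\operatorname{par}(b)Y_b]=0$. We conclude from (9) as in step 3 above.

For (b), we use the standard accelerated dual gradient method. Let $p'=p+w$, and let $d(r)$ be $L^\dagger Cr$ plus the constant vector with the same mean as $p'$. By (2), $d(r^*)=d^*(p')$, where $r^*=r^*(p')$ minimizes

$$\Psi(r)=\tfrac12\|L^\dagger Cr\|^2-r^TC^TL^\dagger p'+\sum_e\overline P_e|r_e| .$$

The gradient of the smooth part is $(1/\mu)$-Lipschitz. By [18, Theorem 4.4], FISTA with step size $\mu$, started at $r^0=r^*(p)$, satisfies

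$$\Psi(r^j)-\Psi(r^*)\le\frac{2\|r^0-r^*\|^2}{\mu(j+1)^2}.$$

Expanding the quadratic at its optimum gives $\Psi(r)-\Psi(r^*)\ge\frac12\|d(r)-d^*(p')\|^2$. With (5), we obtain

$$\|d(r^j)-d^*(p')\|\le\frac{24\,s\,\|w\|}{\sqrt\mu\,(j+1)}.$$

Each iteration consists of one global step and one soft threshold per line. At a regular point the threshold is differentiable, and its derivative records whether the line is congested. It is thus an on-site step with $\ell=0$. One more global step computes $d(r^j)$. ∎

**Remark 12.** Some restriction on scheduling is necessary in part (a). If $\ell$ is at least the diameter, every bus knows $\Pi$. The buses can then flood $w$ and compute $(I-\Pi)w$ in a number of neighbor steps equal to the diameter. When $\log s=O(\mu^{-1/2})$, the radius that we allow is already a constant fraction of the diameter.

### B. Anonymous Controllers

A nonlinear controller may spread information about congestion before the disturbance arrives, and so violate Assumption 2. This does not help if the buses have no identities.

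Store the closed-loop state on the ends of the lines, with $z_{ij}$ held by bus $i$. We call the closed loop *anonymous* if

$$\dot z_{ij}=\Phi\big(z_{ij},z_{ji},\{z_{il}\}_{l\ne j},p_i,\overline P_{ij}\big),\qquad d_i=\Gamma\big(\{z_{il}\}_l,p_i\big).$$

Here $\Phi$ and $\Gamma$ are common to all buses of equal degree and are symmetric in the arguments in braces. We require that solutions be unique. We also require that each designated equilibrium be the limit of the trajectory from a fixed initial state in which all $z_{ij}$ are equal.

**Theorem 13 (Anonymous controllers).** *Consider an anonymous closed loop whose functions $\Phi$ and $\Gamma$ are continuously differentiable near the equilibria of regular injections. If it satisfies Assumption 3, the conclusions of Theorem 9 hold, whether or not it satisfies Assumption 2.*

*Proof.* Assumption 1 follows from differentiability. The proof of Lemma 6 constructs automorphisms $\pi_b$ and $\iota$ of the network that preserve the limits. They map solutions to solutions and fix the initial state. Hence $\pi_b$ carries the equilibrium for $p^{\mathbf 1}$ to that for $p^b$, and $\iota$ fixes the former.

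The last paragraph of that proof then applies to the equilibrium values $z_{ij}$. They can depend on $b_x$ only if line $ij$ lies in switch $x$. The $i$th block row of the Jacobian is a function of $p_i$ and of the states on the two ends of the lines incident to $i$. It is therefore independent of $b_x$ unless $i$ lies in switch $x$. This is the only consequence of Assumption 2 used in Theorem 9. ∎

## VI. Concluding Remarks

In the normalized model studied here, the virtual-flow controller of [1] has the best possible worst-case recovery time among locally scheduled controllers, up to a constant factor. Its dependence on $1/\mu$ and on the size of the congested trees is forced by the thermal limits. More states, longer messages and network-specific tuning do not remove it.

The result concerns worst-case scaling. The constants are not optimized, and particular networks may admit faster control. The lower bounds do not cover controllers that are nondifferentiable at equilibrium, or those that use bus identities to adapt to distant congestion. A design with better worst-case scaling has to leave the classes studied here, for example in one of these two ways.

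## Appendix

### A. Proof of Lemma 1

Let $C_{\mathcal A}$ consist of the columns of $C$ indexed by $\mathcal A(p)$. Put $\delta d=(I-\Pi)w$ and $\delta\theta=L^\dagger\Pi w$. Then $w-\delta d=L\delta\theta$ and $C_{\mathcal A}^T\delta\theta=0$.

Since $\delta d\perp V$, the vector $L\delta d$ is orthogonal to $\ker C_{\mathcal A}^T$. Thus $L\delta d=C_{\mathcal A}\delta r$, with $\delta r$ linear in $w$. For small $w$ the prices keep their signs and the uncongested lines stay strictly within their limits. The perturbed point is therefore feasible and satisfies (2). ∎

### B. Proof of Lemma 5

Let cluster $x$ of $G_0$ consist of spur $x$ and, if $x\ge1$, stage $x$. The clusters are edge-disjoint and cover all vertices. Each has at most $5N$ vertices, and each of these is joined to $o_x$ by at most $3N/2$ edges of the cluster. This gives the bounds on size and diameter.

Let $L_0$ be the Laplacian of $G_0$. For a vector $u$ on $G_0$, let $\hat u$ be its mean over the hubs, and let $E_x$ be the sum of its squared differences over the edges of cluster $x$. For $i$ in that cluster, Cauchy–Schwarz gives

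$$(u_i-\hat u)^2\le3NE_x+2(u_{o_x}-\hat u)^2 .$$

Summing, and using the spectral gap of the hub graph together with $N\ge1/\gamma$,

$$\sum_i(u_i-\hat u)^2\le15N^2\sum_xE_x+10N\sum_x(u_{o_x}-\hat u)^2\le15N^2\,u^TL_0u .$$

So $\mu(G_0)\ge1/(15N^2)$. Since $G$ is the Cartesian product of $G_0$ with an edge, $\mu(G)=\min\{\mu(G_0),2\}$.

A path in $G_0$ between distinct junctions contains a stage corridor or two half spurs, so it has at least $N$ edges. Stages $x,x'$ with $|x-x'|\ge2$ have no common junction, and a stage can be left only through a junction. ∎

### C. Proof of Lemma 6

On both tracks, let $\theta^b=(-1)^a/2$ at the two buses over $t_a$. Let $\theta^b=0$ elsewhere. The flows $C^T\theta^b$ have magnitude 1 over the track edges and at most $1/2$ on all other lines. So they are feasible, and exactly the lines of $\mathcal A_b$ are at their limits.

Let $r^b$ equal $C^T\theta^b$ on $\mathcal A_b$ and zero elsewhere. Put $d^b=L^\dagger Cr^b$ and $p^b=d^b+L\theta^b$. Then (2) holds, so $p^b$ is regular and $\mathcal A(p^b)=\mathcal A_b$.

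Consider the maps of junctions $\pi_b:(x,\sigma)\mapsto(x,\sigma\sigma_x)$ and $\iota:(x,\sigma)\mapsto(x,-\sigma)$. They extend along the corridors to commuting involutive automorphisms of $G$ that fix the hubs and preserve layers, positions and limits. Regard flows and prices as antisymmetric functions of ordered pairs of buses. Write $\mathbf 1$ for the pattern with all bits equal to 1. By construction, $\pi_b$ carries the operating point of $p^{\mathbf 1}$ to that of $p^b$, and $\iota$ fixes the former.

On each spur, on the hub graph, and on each stage $x$ with $b_x=b'_x$, the maps $\pi_b$ and $\pi_{b'}$ either coincide or differ by $\iota$. They therefore carry any $\iota$-invariant data to the same values there. ∎

### D. Proof of Lemma 7

We have $\bar q=L_0\bar\theta$ and $\|\bar q\|^2\le\|q\|^2/2$. An entry of $f$ vanishes unless one of the two lines over its edge is a gap. So $f$ has at most $2KN/h$ nonzero entries. Since $h\ge2$, both claims follow from

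$$\|f\|^2\le\frac2h\|q\|^2. \tag{12}$$

*Case $s\le5$.* Here $h=2$. For even $a$, the vertex $t_{a-1}$ is not a junction, and $f$ vanishes on its other edge. Hence $\bar\theta(t_{a-1})-\bar\theta(t_a)=\bar q(t_{a-1})$. Summing the squares gives (12).

*Case $s\ge6$.* Over a block $B$, the vector $\theta$ is constant in each layer. Let $\delta_B$ be its value in layer 0 minus its value in layer 1. Between consecutive blocks $B$ and $B'$ only one layer changes its value, so the corresponding entry of $f$ is $\pm(\delta_B-\delta_{B'})/2$. Hence $\|f\|^2\le\sum_B\delta_B^2$, where the sum runs over the blocks of both tracks.

At least $h/2$ vertices of each block $B$ are not junctions. Such a vertex has two edges in $G_0$, and at most one of the four lines over them is a gap. At one of its two buses, therefore, only the rung has a phase difference, and there $|q|=|\delta_B|$. This gives $\frac h2\sum_B\delta_B^2\le\|q\|^2$, and (12) follows. ∎

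### E. Proof of Lemma 8

*Even parity.* There are $K+1+2m=2k+3m+1$ corridors outside the tracks, and each joins $\mathcal T_b^+$ to $\mathcal T_b^-$. Number the vertices of each one $0,\dots,N$ from its end on $\mathcal T_b^+$. Define $\theta$, equal in both layers, to be $\pm\beta$ on $\mathcal T_b^\pm$ and to satisfy

$$\theta_a-\theta_{a+1}=\frac{a(N-1-a)}N,\qquad 0\le a\le N-1,$$

on each of these corridors. Here $2\beta$ is the sum of these $N$ differences.

The differences are symmetric under $a\mapsto N-1-a$, so $\theta=0$ at every hub. The first and last differences vanish. Thus $u=L\theta\in V_b$ is zero on the tracks and equals $1-2a/N$ at interior vertex $a$ of every other corridor.

When $\operatorname{par}(b)=1$, the junction $(x,+)$ lies on $\mathcal T_b^+$ for every $x\in\mathcal X$. So $u=w$ on those $2k$ spurs, and

$$\|\Pi_bw\|^2\ge\frac{(w^Tu)^2}{\|u\|^2}=\frac{2k}{2k+3m+1}\|w\|^2\ge\Big(1-\frac{2m}k\Big)\|w\|^2 .$$

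*Odd parity.* Take any $q=L\theta\in V_b$, with $\theta$ and $f$ as in Lemma 7. On spur $x\in\mathcal X$, numbered from $(x,+)$, put $y_a=\bar\theta_a-\bar\theta_{a+1}$. Then $\bar q_a=y_a-y_{a-1}$ at every interior vertex except the hub, where $w$ vanishes. Summation by parts gives

$$\sum_{a=1}^{N-1}\Big(1-\frac{2a}N\Big)\bar q_a=\frac2N\big(\bar\theta(x,+)-\bar\theta(x,-)\big)-y_0-y_{N-1}. \tag{13}$$

The sum of (13) over $x\in\mathcal X$ equals $w^Tq/2$.

To bound the phase terms, pair spur $x<k$ with spur $K-x$. Since the parity is odd, $(x,+)$ and $(K-x,-)$ lie on one track, while $(x,-)$ and $(K-x,+)$ lie on the other. The phase terms of the pair therefore add up to at most $2\|f\|_1/N$ in absolute value.

To bound the end terms, note that a junction with $x\in\mathcal X$ belongs to no switch. It meets only its spur and at most two track edges. So each of $|y_0|$ and $|y_{N-1}|$ is at most $|\bar q|$ at its junction plus the magnitudes of the adjacent entries of $f$. There are $4k$ such junctions and at most $8k$ such entries, all distinct. By Lemma 7 the end terms total at most

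$$\sqrt{4k}\,\|\bar q\|+\sqrt{8k}\,\|f\|\le3\sqrt{2k}\,\|q\| .$$

Combining the two estimates with Lemma 7, (6) and $K\le3k$,

$$|w^Tq|\le\frac{4k}N\|f\|_1+6\sqrt{2k}\,\|q\|\le\Big(\frac{8\sqrt{kK}}{hN}+\frac{6\sqrt2}{\sqrt N}\Big)\|w\|\|q\|\le\Big(\frac{14k}{hN}+\frac9{\sqrt N}\Big)\|w\|\|q\| .$$

Taking $q=\Pi_bw$ completes the proof. ∎
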